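\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\im}{Im}

\title[Hyperplane reachability in fixed dimension]{Hyperplane reachability for linear flows is NEXP-hard in a fixed dimension}
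\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The continuous Orbit Problem asks whether a solution of $x'=Ax$ ever meets a given hyperplane. Everett decided the planar case by following the orbit to its attractor in projective space, and suggested that more could be done for flows attracted to a point or a closed loop. We prove a limit to this program. For some absolute, very large constant $d$, the problem is $\NEXP$-hard on rational instances of dimension $d$, and is therefore unconditionally outside $\NP$. For real algebraic entries of bounded degree, hardness in bounded dimension persists when the attracting subspace has dimension three, the limit set is a conic, the spectrum is purely imaginary, and the orbit is promised to cross or avoid the target by a unit margin. With the same bounds, spectrum and promise, the problem is in $\NP$ when the attracting subspace has dimension at most two and is not contained in the target.
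\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Orbit Problem Overview}

Kannan and Lipton \cite{KL} showed that one can decide in polynomial time whether the iterates of a rational matrix carry one given point to another. For subspace targets, Chonev, Ouaknine and Worrell \cite{COWorbit} treated dimensions up to three, and Bacik and Varonka \cite{BV} treated dimensions logarithmic in that of the orbit. We study the analogous question for flows. An instance of the \emph{continuous Orbit Problem} with a hyperplane target, also called the Continuous Skolem Problem, consists of a square matrix $A$ and nonzero vectors $x,c$. The question is whether $e^{At}x$ lies in $U=c^\perp$ for some $t\ge0$, that is, whether
\[
f(t)=c^\top e^{At}x
\]
has a nonnegative zero. Numerical data are written in binary.

Decidability is open. Bell, Delvenne, Jungers and Blondel \cite{BDJB} decided the planar case and proved that testing nonnegativity of $f$ is $\NP$-hard. Their reduction spends a new frequency on each variable, so its dimension grows with the input.

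Everett \cite{Eve} proposed a geometric approach. In projective space an orbit approaches the image of a computable subspace $W$. If $W\cap U=\{0\}$, only an initial segment of the orbit can meet the target. He used this picture to decide a class of discrete instances \cite[Theorem 1]{Eve} and planar flows with algebraic entries \cite[Theorem 4]{Eve}. His concluding section asks what can be done when $W\cap U\ne\{0\}$, and points to flows whose attractors are fixed points or closed loops.

\subsection{Statement of Results}

Our first result shows that the planar theorem has no efficient extension to all fixed dimensions. Hardness is meant under polynomial-time many-one reductions.

\begin{theorem}\label{thmRational}
There is an absolute constant $d$ such that the continuous Orbit Problem with $A\in\QQ^{d\times d}$ and $x,c\in\QQ^d$ is $\NEXP$-hard. In particular, it does not belong to $\NP$.
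\end{theorem}

The second assertion needs no hypothesis, since $\NP\neq\NEXP$ by the nondeterministic time hierarchy theorem. The value of $d$ given by the proof is enormous, and we do not estimate it.

We next ask how simple the attractor of a hard instance can be. There is a unique way to write
\begin{equation}\label{eqAttractor}
e^{At}x=e^{\kappa t}t^{p}\,\bigl(v(t)+o(1)\bigr)\qquad(t\to\infty)
\end{equation}
with $\kappa\in\RR$, $p\in\NN$, and $v$ a nonzero finite sum $\sum_\omega v_\omega e^{\ii\omega t}$ over real frequencies $\omega$. The \emph{attracting subspace} $W$ is the real span of the values of $v$. This is the continuous-time version of Everett's subspace.

Call an instance \emph{$d$-bounded} if its dimension is at most $d$ and its entries lie in a given real number field of degree at most $d$. Call it \emph{gapped} if
\begin{itemize}
\item every eigenvalue of $A$ has real part zero and $f(0)=1$; and
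\item either $f(t)\ge1$ for all $t\geq0$, or $f(t)\le-1$ for some $t\ge0$.
\end{itemize}
The answer to a gapped instance never depends on detecting a tangential zero.

\begin{theorem}\label{thmConic}
There is an absolute constant $d$ such that the continuous Orbit Problem is $\NEXP$-hard on $d$-bounded gapped instances with $\dim W=3$. One may require in addition that the $\omega$-limit set of the projective orbit be a conic in $\PP W$ meeting $\PP U$ in exactly one point.
\end{theorem}

The number three is optimal, by a quantitative form of Everett's argument.

\begin{theorem}\label{thmLow}
Fix $d$, and consider $d$-bounded instances with $\dim W\le2$ and $W\not\subseteq U$. If such an instance has bit size $n$ and its orbit meets $U$, then it does so by time $2^{O(n)}$. On gapped instances of this kind, the problem is in $\NP$ as a promise problem.
\end{theorem}

Among bounded gapped instances with $W\not\subseteq U$, there is thus an unconditional jump in complexity between $\dim W=2$ and $\dim W=3$. In both cases the limit set is one closed loop. In the first the loop crosses the target, and in the hard instances it only touches the target.

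\subsection{Overview of Techniques}

We make a flow search for integer solutions of one fixed Diophantine equation. The solutions may have $k$ bits, where $k$ is exponential in the input length.

Suppose the frequencies of a flow form a basis of a real number field $F$. When they nearly return to their starting phases at time $t$, the winding numbers determine an algebraic integer $\alpha\in F$. An exponential polynomial of bounded order can approximate each conjugate of $2\pi\alpha$ to within any fixed power of $1/t$. Such returns occur for $\alpha=\eta^k\beta$, where $\eta$ is a unit whose other conjugates are small and the coordinates of $\beta$ contain the desired solution. To recover $\beta$ we must divide by $\eta^k$. This number is too long to write down, and bounded dimension leaves no room to obtain it by repeated squaring.

We avoid the division by using only angles. A flow raises a \emph{rotation} to the $k$th power simply by multiplying a frequency by $k$. This gives access to the arguments of the complex conjugates of $\beta$, though not to their moduli. A Galois-theoretic argument shows that these arguments determine $\beta$ projectively. The norm then supplies the scale.

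The flow tests algebraic identities only approximately. Liouville's inequality makes the tests exact once $t$ is exponential in $k$, but says nothing about earlier times. We exclude those times by choosing $\eta$ so that one of its rotations is, up to sign, very close to the identity. The $k$th power of such a rotation has no very good algebraic approximations of intermediate height.

\subsection{Related Work}

The closest lower bound is that of \cite{BDJB}, in unbounded dimension. Chonev, Ouaknine and Worrell \cite{COWflow} proved that the time-bounded problem is decidable under Schanuel's Conjecture. They also showed that deciding the unbounded problem, already with two independent frequencies, would make the Diophantine approximation types of real algebraic numbers computable. That is an obstacle to proving decidability, and does not bound complexity from below. We know of no published $\NP$-hardness result in fixed dimension. In discrete time, by contrast, searching for a zero up to a bound given in binary is in $\mathsf{coRP}$ at each fixed order \cite{BOW}, and recent preprints announce decidability in all orders \cite{Sk1,Sk2}.

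Several of our tools have precedents. Auxiliary frequencies are used to guess real numbers in \cite{BDJB}, and near returns are used to express Diophantine approximation in \cite{COWflow}. The link between units and near returns goes back to Peck \cite{Peck}; see also \cite{BK}. Lemma \ref{lemRotation} uses Mahler's approximations to binomial functions \cite{Mah}. It is an instance of Shorey's principle that linear forms in logarithms admit better bounds for numbers close to one \cite{Sho}.

Section \ref{secDioph} proves a form of the Adleman--Manders conjecture $\mathsf D=\NP$ \cite{AM}. Cantone \cite{Can} reports December 2026 preprints of Ganz and of Yu claiming representation theorems of this kind. He also proves $\NEXP$-hardness for Diophantine systems with a growing number of unknowns. We claim no priority for Section \ref{secDioph}. We include a proof so as to have a version with a gap that does not depend on those preprints. The quadratic congruence in Lemma \ref{lemAnd} comes from Manders and Adleman \cite{MA}, and its summation identity appears in \cite[Lemma 9]{Can}, where it is credited to Ganz.

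\section{Preliminary results}

Sections \ref{secAlg}--\ref{secSteer} collect independent tools. The reduction is built in Sections \ref{secAngles} and \ref{secFlow}. We write $\len(a)$ for the bit length of $a$, $\|y\|$ for the distance from $y$ to the nearest integer, and $\ii=\sqrt{-1}$.

\subsection{Algebraic numbers and exponential polynomials}\label{secAlg}

Let $H$ be the absolute multiplicative Weil height; see \cite[Chapter 3]{Wal}. It is invariant under conjugation and inversion. The height of a nonzero algebraic integer is at most the largest modulus of its conjugates. If the coefficients of $\Pi\in\ZZ[X_1,\dots,X_r]$ have absolute values summing to $L\geq 1$, then
\[
H(\Pi(\xi_1,\dots,\xi_r))\le L\prod_i H(\xi_i)^{\deg_{X_i}\Pi}.
\]
\emph{Liouville's inequality} states that $H(\xi)^{-\Delta}\le|\xi|\le H(\xi)^{\Delta}$ for nonzero $\xi$ of degree at most $\Delta$. Number fields are presented by primitive elements. In bounded degree, arithmetic, comparison and the construction of splitting fields take polynomial time.

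An \emph{exponential polynomial over} a number field $E\subset\CC$ is a function $c^\top e^{At}x$ with all entries in $E$. These functions form a ring. An embedding $\sigma:E\to\CC$ acts on them entrywise, or equivalently on their Taylor coefficients, and this action is a ring homomorphism. The \emph{order} of $f$ is the least order $d$ of a homogeneous constant-coefficient linear differential equation that it satisfies. The \emph{companion instance} of $f$ has orbit $(f,f',\dots,f^{(d-1)})$, and its target is the hyperplane on which the first coordinate vanishes. Its entries lie in the field generated by the Taylor coefficients of $f$.

\subsection{A fixed Diophantine equation}\label{secDioph}

We regard languages as sets of natural numbers. Only the following statement from this subsection is used later.

\begin{proposition}\label{propDioph}
For each $\cL\in\NEXP$ there are integers $N\ge2$, $e_0\ge1$ and a polynomial $P\in\ZZ[w,\Omega,x_2,\dots,x_N]$ such that the following hold for all large $w$, with $k=2^{\len(w)^{e_0}}$.
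\begin{enumerate}
\item If $w\in\cL$, then $P(w,k^2,x_2,\dots,x_N)=0$ has an integer solution with all $|x_j|\le2^k$.
\item If this equation has an integer solution with all $|x_j|\le2^{k^{3/2}}$, then $w\in\cL$.
\end{enumerate}
\end{proposition}

Consider existential formulas over $\ZZ$ made of a conjunction of polynomial equations and conditions ``$a\ge2$, $b\ge0$ and $c=a^b$''. Call a relation \emph{short} if a fixed such formula defines it and has witnesses of polynomial bit length whenever it holds. A function is short if its graph is short and its values have polynomial length.

Inequalities (by the four-square theorem), quotients, remainders and greatest common divisors are short. Short relations are closed under conjunction, substitution of short functions, and existential quantification with witnesses of polynomial length. They are also closed under disjunction: put the exponential conditions on fresh variables and multiply two sums of squares. Hence $(a,2^n)\mapsto a^n$ is short for all integers $a$. So is $2^n\mapsto\binom{2n}{n}$, which is a base-$4^n$ digit of $(1+4^n)^{2n}$. Rationals are represented by pairs of integers.

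\begin{lemma}\label{lemLog}
There is a short function that, given $2^n$ and a rational $r\in[1,3]$, returns a rational within $2^{-n}$ of $\frac2\pi\log r$.
\end{lemma}

\begin{proof}
Write $y=(r-1)/(r+1)=v/v'\in[0,1/2]$ with integers $v\ge0$, $v'\geq1$. For $I_j=\int_0^1s^j(1-s^4)^{-1/2}\,ds$, evaluating beta integrals gives Euler's identity $I_jI_{j+2}=\pi/(4j+4)$. Let $a_i=\cos^2\phi_i$ for $i=1,2,3$, and let $\langle\cdot\rangle$ be the mean over the three angles. Put
\[
g=1-\tfrac14(1+a_1)(1+a_2),\qquad S=y(a_1+a_2),\qquad Q=1-(1-y^2a_1a_2)(1-ga_3).
\]
The mean of $(1-ga_3)^{-1}$ over $\phi_3$ is $(1-g)^{-1/2}=2(1+a_1)^{-1/2}(1+a_2)^{-1/2}$. Also $\langle a_1^j(1+a_1)^{-1/2}\rangle=2I_{2j}/\pi$. Therefore
\[
\Bigl\langle\frac S{1-Q}\Bigr\rangle=\frac{16}{\pi^2}\sum_{j\ge0}I_{2j}I_{2j+2}\,y^{2j+1}=\frac4\pi\sum_{j\ge0}\frac{y^{2j+1}}{2j+1}=\frac2\pi\log r .
\]
Since $0\le S\le1$ and $0\le Q\le13/16$, it suffices to return $\langle S\sum_{j<J}Q^j\rangle$ with $J=4n+12$.

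Substitute $a_i=(z_i+1)^2/(4z_i)$, where $z_i=e^{2\ii\phi_i}$, and put $Q_0=4^6v'^2(z_1z_2z_3)^2$. Then $Q_1=Q_0Q$ and $S_1=Q_0S$ are fixed integer polynomials in $v,v',z_1,z_2,z_3$, of degree at most four in each $z_i$. The required mean is $(4^6v'^2)^{-J}$ times the coefficient of $(z_1z_2z_3)^{2J}$ in the polynomial
\[
S_1\,\frac{Q_0^J-Q_1^J}{Q_0-Q_1}.
\]
This polynomial has degree at most $4J$ in each $z_i$. For a suitable absolute constant $C$, its coefficients and those of $Q_0-Q_1$ have modulus less than $Z/4$, where $Z=(Cv'^2)^J$. Evaluate at $z_i=Z^{(5J)^{i-1}}$. The denominator does not vanish, and the required coefficient is one signed base-$Z$ digit of the result. We have used a fixed number of short operations.
\end{proof}

\begin{lemma}\label{lemBinom}
For integers $T\ge0$ and $y,n\ge1$, the numbers $\binom Tn$, $\sum_{l\le n}\binom Tly^l$ and $n!$ are short functions of $(T,y,2^n)$.
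\end{lemma}

\begin{proof}
Put $Z=(100(T+1)y)^{n+1}$ and $Y=\sum_{l\le n}\binom TlZ^{n-l}$. Then
\[
0\le Z^n(1+1/Z)^T-Y\le2T^{n+1}/Z\le1/50,\qquad 1\le(1+1/Z)^T\le2 .
\]
The derivative of $\frac2\pi\log r$ on $[1,3]$ lies between $1/5$ and $1$. For an integer $Y'\in[Z^n,3Z^n]$, the quantity
\[
Z^n\Bigl|\tfrac2\pi\log(Y'/Z^n)-T\cdot\tfrac2\pi\log(1+1/Z)\Bigr|
\]
is therefore at most $1/50$ if $Y'=Y$, and at least $49/250$ otherwise. Lemma \ref{lemLog} distinguishes these cases, so $Y$ is short.

Now $\binom Tn$ is the remainder of $Y$ modulo $Z$, and $\sum_{l\le n}\binom Tly^l$ is the remainder of $y^nY$ modulo $yZ-1$. Finally, $n!=\lfloor T^n/\binom Tn\rfloor$ whenever $T>(2n)^{n+1}$ \cite[Section 4]{Dav}.
\end{proof}

\begin{lemma}\label{lemAnd}
The bitwise conjunction of two natural numbers is a short function.
\end{lemma}

\begin{proof}
Let $n$ be the maximum of a large constant and the lengths of the two arguments and the proposed result. Put $C=2^{n+2}$. Below, $p$ ranges over the primes in $(n^3,2n^3]$. Write
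\[
p=n^3+1+n^2j_p+i_p,\qquad 0\le j_p<n,\quad 0\le i_p<n^2.
\]
Prime gaps near $y$ are $o(y^{2/3})$ by Ingham's theorem \cite{Ing}. So each $j<n$ occurs as $j_p$ at least once, and at most $n^2$ times. We claim that the following relation between $2^n$ and $X$ is short:
\begin{equation}\label{eqDigits}
X=\sum_{p\in S}C^{j_p}\quad\text{for some set $S$ of these primes}.
\end{equation}

The product $m=\prod p$ is short, being $\binom{2n^3}{n^3}$ divided by its greatest common divisor with $((n^3)!)^{2n^3}$. Put
\[
s=2n^2,\quad e=s^2,\quad M=m^e,\quad c_p=C^{j_p}\Bigl(\frac{p^s-1}2\Bigr)^{s},\quad Y=\sum_pc_p\frac M{p^e}.
\]
We have $\sum_pC^{j_p}<2^s$ and $2^sc_p/p^e=C^{j_p}(1-p^{-s})^s$. Hence $0<Y<M$. Also, no $p$ divides $Y$.

To define $Y$, take any $I,J\ge0$ such that $M^2$ divides $\binom I{n^2}$ and $\binom Jn$, and $m$ divides $T=n^3+1+n^2J+I$. Since $p>n^2$, the first two conditions say that modulo $p^{2e}$ the number $I$ is congruent to some $i\in[0,n^2)$, and $J$ to some $j\in[0,n)$. The third forces $(i,j)=(i_p,j_p)$, because $p$ has no other multiple in $(n^3,2n^3]$. Such $I,J<M^2$ exist by the Chinese remainder theorem. Modulo $p^{2e}$ we now have $T\equiv p$ and $V:=\sum_{l\le n}\binom Jl(C-1)^l\equiv C^{j_p}$. So $Y$ is the unique integer in $[0,M)$ with
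\[
2^sT^eY\equiv MV(T^s-1)^s\pmod{M^2}.
\]
By Lemma \ref{lemBinom}, this definition is short.

Suppose $0\le z\le Y$ and $M\mid z(Y-z)$. Modulo each $p^e$, the number $z$ is congruent to $0$ or to $Y$. The solutions are therefore exactly the subsums $z=\sum_{p\in S}c_pM/p^e$. For such a subsum,
\[
0\le\sum_{p\in S}C^{j_p}-\frac{2^sz}M\le2^ss\,n^{-3s}<1 .
\]
Thus $X=\lceil2^sz/M\rceil$ defines \eqref{eqDigits}, which proves the claim.

Take $X_1,\dots,X_4$ satisfying \eqref{eqDigits} with sum $(C^n-1)/(C-1)$. There are no carries, since $4n^2<C$. The four numbers thus describe a partition of the $n$ digit positions, and every partition occurs. Hence $c$ is the bitwise conjunction of $a$ and $b$ exactly when we can also arrange $c\equiv X_1$, $a\equiv X_1+X_2$ and $b\equiv X_1+X_3$ modulo $C-2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propDioph}]
Fix a nondeterministic one-tape machine accepting $\cL$ in time $2^{\len(w)^{e_0-1}}$ for large $w$. The relation ``the machine accepts $w$ within $T$ steps'', with arguments $w$ and $2^T$, is short (compare \cite{JM}). Indeed, concatenate the rows of a computation tableau. For each tableau symbol, take one unknown whose binary digits mark the cells containing that symbol. We must say that these sets partition the cells, that the first row and borders are correct, that no forbidden $2\times3$ window occurs, and that an accepting state occurs. This takes a fixed number of shifts, geometric sums and bitwise conjunctions. Treat $T$ and $2^T$ as further unknowns.

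It remains to remove the conditions $c=a^b$, which we do in the manner of \cite{AM}. For an integer $L\ge3$, let $\psi_0=0$, $\psi_1=1$ and $\psi_{n+1}=L\psi_n-\psi_{n-1}$. The integer solutions of
\begin{equation}\label{eqPell}
x^2-Lxy+y^2=1,\qquad x>y\ge0
\end{equation}
are the pairs $(\psi_{n+1},\psi_n)$ \cite[Chapter 2]{Mat}. Induction gives $(L-1)^n\le\psi_{n+1}\le L^n$ and
\[
\psi_n\equiv n\pmod{L-2},\qquad \psi_{n+1}-(L-a)\psi_n\equiv a^n\pmod{La-a^2-1}.
\]
Suppose $L-2>b+\Omega$. Then a solution of \eqref{eqPell} with $y\equiv b\pmod{L-2}$ has either $n=b$ or $x>2^\Omega$.

Impose these conditions with $L_1=a+b+\Omega+3$, obtaining $x_1\ge a^b$. Impose them again with $L=L_1+x_1$, and require $c$ to be the remainder of $x-(L-a)y$ modulo $La-a^2-1$. This modulus exceeds $a^b$. So any solution with entries below $2^\Omega$ has $c=a^b$. Conversely, if $c=a^b$ there are witnesses of length polynomial in the lengths of $a,c,\Omega$.

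Make this replacement everywhere, and sum squares to obtain $P$. With $\Omega=k^2$, assertion (2) follows. If $w\in\cL$, there are witnesses of length polynomial in $2^{\len(w)^{e_0-1}}+\len(k^2)$. This is less than $k$ for large $w$, which gives (1).
\end{proof}

\subsection{Powers of a rotation close to the identity}

The exponent $B$ in the next lemma does not depend on $k$. This is what will keep the dimension of the flow bounded.

\begin{lemma}\label{lemRotation}
For all positive integers $\Delta,C$ there is an integer $B\geq1$ with the following property. Let $k\ge2$ be an integer and $Q\ge k^B$. Let $\gamma=e^{\ii\phi}$ and $\xi$ be numbers of modulus one in a number field of degree at most $\Delta$, with $0<|\phi|\le1/Q$ and $H(\gamma)\le Q^C$. If $H(\xi)\le Q^{n/(4\Delta)}$ for an integer $1\le n\le k$, then
\[
|\gamma^k-\xi|\ge Q^{-Bn}.
\]
\end{lemma}

\begin{proof}
Put $m=4C\Delta$ and $\mu=mn$. The $\mu$ nodes $jk+i$, with $0\le j<m$ and $0\le i<n$, are distinct. Let $M$ be the product of $|ak+b|$ over all nonzero integer pairs with $|a|<m$ and $|b|<n$. For each node $\nu$, the number $c_\nu=M/\prod_{\nu'\ne\nu}(\nu-\nu')$ is an integer. Moreover $(\mu-1)!\le M\le(mk)^{4\mu}$. If $B$ is large in terms of $C$ and $\Delta$, then
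\[
mk\le Q,\qquad 2m\mu M\le Q^{\mu/(16\Delta)},\qquad B>(2C\Delta+1)m .
\]

Set $\Pi(y)=\sum_{j,i}c_{jk+i}\gamma^iy^j$. Then $\Pi(\gamma^k)/M$ is the divided difference of $x\mapsto e^{\ii\phi x}$ at the nodes. By the Hermite--Genocchi formula, it equals $(\ii\phi)^{\mu-1}/(\mu-1)!$ times an average of $e^{\ii\phi x}$ over points $x\in[0,mk]$. Since $|\phi x|\le1$, this average has modulus between $1/2$ and $1$. Liouville's inequality gives $|\phi|\ge|\gamma-1|\ge Q^{-2C\Delta}$. Hence
\[
\tfrac12Q^{-2C\Delta\mu}\le|\Pi(\gamma^k)|\le MQ^{1-\mu}.
\]

Suppose $|\gamma^k-\xi|<Q^{-Bn}$. Then $|\Pi(\xi)-\Pi(\gamma^k)|\le m\mu MQ^{-Bn}<|\Pi(\gamma^k)|$. Since $\mu\ge4$,
\[
0<|\Pi(\xi)|\le2MQ^{1-\mu}\le Q^{-11\mu/16}.
\]
But Liouville's inequality gives $|\Pi(\xi)|\ge(\mu MH(\gamma)^nH(\xi)^m)^{-\Delta}\ge Q^{-9\mu/16}$, a contradiction.
\end{proof}

\subsection{Prescribing phases along a progression}\label{secSteer}

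We will need to prescribe several phases while time runs through an arithmetic progression. The next lemma gives a fixed finite list of frequency tuples, at least one of which works for any given progression.

\begin{lemma}\label{lemSteer}
For all positive integers $r,g$ there are $\rho\in(0,1)$ and a finite set $\cV$ of $r$-tuples of real algebraic numbers with the following property. Let $R$ be a large integer and $n$ an integer in $[1,R^g]$. Then there is $\nu\in\cV$ such that, for every $y\in\RR^r$, some integer $X\in(R,2R]$ satisfies $\|Xn\nu_i-y_i\|\le R^{-\rho}$ for all $i$.
\end{lemma}

\begin{proof}
Put $s=r(4g+1)$, $\zeta=2^{1/s}$ and $c=1/(8s+16)$. Let $\cV$ consist of the increasing $r$-tuples from $1,\zeta,\dots,\zeta^{s-1}$. For $h\in\ZZ^s$ write $h(\zeta)=\sum_{j<s}h_j\zeta^j$. Call $h$ \emph{resonant} if $0<|h|_\infty\le R^c$ and $\|nh(\zeta)\|\le R^{-1/2}$.

Suppose every $r$-dimensional coordinate subspace of $\QQ^s$ contains a resonant vector. A subspace of codimension at least $r$ meets one of these coordinate subspaces trivially. So there are $s-r+1$ linearly independent resonant vectors $h^{(i)}$. Let $p_i$ be the integer nearest to $nh^{(i)}(\zeta)$. The pigeonhole principle gives a nonzero integer vector $a$ with
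\[
\sum_ia_ip_i=0,\qquad|a|_\infty\ll(nR^c)^{1/(s-r)}.
\]
The nonzero algebraic integer $\sum_ia_ih^{(i)}(\zeta)$ has modulus $\ll|a|_\infty R^{-1/2}/n$, and its conjugates have modulus $\ll|a|_\infty R^c$. Its norm is therefore
\[
\ll|a|_\infty^s\,R^{cs-1/2}/n\ll n^{r/(s-r)}R^{c(s+2)-1/2}\le R^{-1/8},
\]
which is impossible for large $R$.

Take $\nu$ corresponding to a coordinate subspace without resonant vectors. For $h\in\ZZ^r$ with $0<|h|_\infty\le R^c$, the mean of $e^{2\pi\ii Xn\,h\cdot\nu}$ over $R<X\le2R$ is $O(R^{-1/2})$. By the Erd\H{o}s--Tur\'an--Koksma inequality \cite[Theorem 1.21]{DT}, the points $Xn\nu$ modulo $\ZZ^r$ have discrepancy $\ll R^{-c}+R^{-1/2}(\log R)^r\ll R^{-c}$. So they meet every cube of side $R^{-\rho}$, where $\rho=c/(2r)$.
\end{proof}

\subsection{Recovering an algebraic integer from its angles}\label{secAngles}

Fix an $\NEXP$-complete language $\cL$, and take $P,N,k$ from Proposition \ref{propDioph}. From now on $w$ is sufficiently large, and all constants are independent of $w$.

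Put $\ell=4N+2$ and $D=2\ell$. The polynomial $X^\ell-X-1$ is irreducible with Galois group $S_\ell$ \cite{Osa}, and it has exactly two real roots. Let $K\subset\RR$ be generated by one of them, with ring of integers $\cO$. Let $\sigma_0$ be the other real embedding, and let $\sigma_1,\dots,\sigma_{2N}$ represent the conjugate pairs of non-real embeddings.

Choose $\omega_0=1,\omega_1,\dots,\omega_N\in\cO$ such that both matrices
\begin{equation}\label{eqBlocks}
(\im\sigma_i\omega_j)_{1\le i,j\le N},\qquad(\im\sigma_{N+i}\,\omega_j)_{1\le i,j\le N}
\end{equation}
are invertible. This is possible because $K$ is dense in $K\otimes\RR$. After a change of basis, we may assume that the $\omega_j$ form a $\ZZ$-basis of the intersection of $\cO$ with their rational span.

For $z=(z_0,\dots,z_{2N})$ and $x=(x_0,\dots,x_N)$ define
\[
\Lambda_i(z,x)=\sum_{j}x_j\bigl(\sigma_i\omega_j-z_i\,\overline{\sigma_i\omega_j}\bigr)\quad(1\le i\le2N),\qquad
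\cN(x)=\prod_{\sigma:K\to\CC}\Bigl(\sum_jx_j\,\sigma\omega_j\Bigr)^2 .
\]
Let $\Xi(z)=(\Xi_0,\dots,\Xi_N)$ be the vector of signed maximal minors of the linear forms $\Lambda_1,\dots,\Lambda_N$ in $x$. At $z=\mathbf1=(1,\dots,1)$, the first $N$ forms and the last $N$ forms each have rank $N$, and $\Xi(\mathbf1)$ is a nonzero multiple of $(1,0,\dots,0)$. Fix a rational $\varepsilon\in(0,1)$ such that, whenever $|z-\mathbf1|_\infty\le2\varepsilon$, both ranks remain $N$ and
\begin{equation}\label{eqEps}
|\cN(\Xi(z))|\ge4\varepsilon .
\end{equation}

\begin{lemma}\label{lemDecode}
Let $0\ne\beta\in\cO$ and $z_i=\sigma_i\beta/\overline{\sigma_i\beta}$, and suppose $|z-\mathbf1|_\infty\le2\varepsilon$. Then $\Lambda_i(z,\Xi(z))=0$ for all $N<i\le2N$ if and only if $\beta=\sum_jx_j\omega_j$ with $x\in\ZZ^{N+1}$. In that case $x$ is proportional to $\Xi(z)$.
\end{lemma}

\begin{proof}
If $\beta=\sum x_j\omega_j$, then all $\Lambda_i(z,x)$ vanish. The kernel of the first $N$ forms is spanned by $\Xi(z)$. This proves one implication and the last assertion.

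Conversely, suppose the two groups of $N$ forms have the same line as kernel. The coefficients of the first group involve only $2N$ roots of $X^\ell-X-1$. So the line is fixed by every element of $S_\ell$ that permutes only the other $2N+2$ roots. The same holds for the second group. These two sets of $2N+2$ roots cover all the roots and share the two real ones, so their symmetric groups generate $S_\ell$. The line is therefore spanned by a rational vector $x$.

Put $b=\sum x_j\omega_j\in K^\times$. The equation $\Lambda_1(z,x)=0$ says that $\sigma_1$ and $\overline{\sigma_1}$ agree on $b/\beta$. So $b/\beta$ generates a proper subfield of $K$. This subfield is $\QQ$, since $S_{\ell-1}$ is maximal in $S_\ell$. After rescaling $x$ we have $b=\beta$, and $x$ is integral by the choice of the $\omega_j$.
\end{proof}

We now choose the unit. By Dirichlet's theorem there is a unit $u>1$ of $\cO$ whose other conjugates lie inside the unit circle. Squaring it, we may assume $\sigma_0u>0$. Fix $\delta\in(0,1/8]$ with $u^{-1}\le|\sigma u|\le u^{-8\delta}$ for all $\sigma\ne\id$. Let $B$ be given by Lemma \ref{lemRotation} for $\Delta=D!$ and $C=\lceil4/\delta\rceil$. Let $q$ be the least power of $u$ exceeding $k^{\lceil B/\delta\rceil}$. Thus $w\le k\le q\le k^{O(1)}$. Let $\eta$ be the larger root of
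\[
X^2-q^2X+q .
\]

Under $\sigma_0$ this polynomial has negative discriminant. So $F=K(\eta)\subset\RR$ has degree $D$, and $\eta$ is a unit of the ring $\cO'=\cO\oplus\cO\eta$. The smaller root is asymptotic to $1/q$. The roots lying over $\sigma\ne\id$ have modulus asymptotic to $|\sigma q|^{1/2}$. Hence, for embeddings $\tau$ of $F$,
\begin{equation}\label{eqEta}
q\le\eta\le q^2,\qquad q^{-2}\le|\tau\eta|\le q^{-3\delta}\quad(\tau\ne\id).
\end{equation}

Extend each $\sigma_i$, $0\le i\le2N$, to an embedding $\tau_i$ of $F$. None of these is real. For $0\ne\alpha\in\cO'$ put
\[
\gamma_i=\tau_i\eta/\overline{\tau_i\eta},\qquad z_i(\alpha)=\gamma_i^{-k}\,\tau_i\alpha/\overline{\tau_i\alpha}.
\]
The vector $z(\alpha)$ records the angles of $\beta=\eta^{-k}\alpha\in\cO'$. Since $\tau_0$ is real on $K$ but not on $\eta$, we have $z_0(\alpha)=1$ if and only if $\beta\in\cO$.

The flow will test the following polynomials in $z$:
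\begin{gather*}
\Phi_0=z_0-1,\qquad\Phi_i=\Lambda_{N+i}(z,\Xi(z))\quad(1\le i\le N),\\
\Phi_{N+1}=\Xi_1^{\deg P}\,P(w,k^2,\Xi_2/\Xi_1,\dots,\Xi_N/\Xi_1).
\end{gather*}
They have bounded degree, and their coefficients have height $q^{O(1)}$. The next lemma shows that approximate tests suffice.

\begin{lemma}\label{lemExact}
There is a positive integer constant $C_0$ with the following property. Let $t\ge q$ and $0\ne\alpha\in\cO'$ with $H(\alpha)\le t$. If $|\Phi_i(z(\alpha))|<t^{-C_0}$ for all $i$, then $\Phi_i(z(\alpha))=0$ for all $i$.
\end{lemma}

\begin{proof}
Put $Q=q^\delta\ge k^B$. The sum and product of the roots over $\sigma_0$ give $|\gamma_0+1|=(\sigma_0q)^{3/2}$. So $-\gamma_0=e^{\ii\phi}$ with $0<|\phi|\le1/Q$. Also $H(\gamma_i)\le q^4\le Q^C$ for every $i$.

The number $\xi=\tau_0\alpha/\overline{\tau_0\alpha}$ has height at most $t^2$. It lies, together with $\gamma_0$, in the Galois closure of $F$. Let $n=\lceil8\Delta\log t/\log Q\rceil$, so that $H(\xi)\le Q^{n/(4\Delta)}$ and $Q^n\le t^{9\Delta}$. If $n\le k$, then Lemma \ref{lemRotation} and the evenness of $k$ give
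\[
|\Phi_0(z(\alpha))|=|\xi-(-\gamma_0)^k|\ge t^{-9\Delta B}.
\]
For $C_0\ge9\Delta B$ this is excluded. Hence $n>k$, and so $q^{\delta k}\le t^{9\Delta}$.

It follows that $H(z_i(\alpha))\le t^2q^{4k}\le t^{O(1)}$. Each $\Phi_i(z(\alpha))$ therefore has bounded degree and height $t^{O(1)}$, with constants independent of $C_0$. If $C_0$ is large enough, Liouville's inequality forces it to vanish.
\end{proof}

\subsection{Reading the angles from a flow}\label{secFlow}

Apply Lemma \ref{lemSteer} with $r=2N+1$ and $g=\lceil3/\delta\rceil$. Write the tuples in $\cV$ as $\nu=(\nu_0,\dots,\nu_{2N})$, and put $m=|\cV|$. Fix a rational $\varpi\in[6,7]$ so close to $2\pi$ that
\begin{equation}\label{eqVarpi}
\varepsilon^{-2}\,|\cN(\Xi(\mathbf1))|^2\,\bigl((2\pi/\varpi)^D-1\bigr)^2<\frac1{8m}.
\end{equation}

Angles determine $\beta$ only up to scale. To test the scale, we use a polynomial in $z$ and in a vector $a=(a_\tau)$ indexed by the embeddings of $F$:
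\[
\Psi(a,z)=\varpi^{-D}\,\Xi_1(z)^D\prod_\tau a_\tau-\cN(\Xi(z)).
\]
Write $a(\alpha)=(2\pi\tau\alpha)_\tau$. Suppose $\alpha=\eta^k\sum x_j\omega_j$, with $x\in\ZZ^{N+1}$ nonzero and proportional to $\Xi(z)$. Then $\prod_\tau\tau\alpha=\cN(x)$. Since $\cN$ is homogeneous of degree $D$,
\begin{equation}\label{eqScale}
\Psi(a(\alpha),z)=\cN(\Xi(z))\,\bigl((2\pi x_1/\varpi)^D-1\bigr).
\end{equation}

Let $\lambda_1,\dots,\lambda_D$ be the $\ZZ$-basis of $\cO'$ made of a fixed basis of $\cO$ and its multiples by $\eta$. Let $\theta_1,\dots,\theta_D\in F$ be the dual basis for the trace $\Tr=\Tr_{F/\QQ}$. All these numbers have height $q^{O(1)}$, and duality gives
\begin{equation}\label{eqDual}
\sum_j\theta_j\,\tau\lambda_j=[\tau=\id],
\end{equation}
where the bracket is $1$ or $0$. To a time $t$ we attach $\alpha(t)=\sum_jn_j\lambda_j\in\cO'$, where $n_j$ is an integer nearest to $\theta_jt/(2\pi)$.

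Let $J\ge2$ be an integer constant, to be fixed below. For $\nu\in\cV$ define the following functions of $t$:
\begin{align*}
y_j&=e^{\ii\theta_jt}-1,&
\tilde\epsilon_j&=\im\sum_{l=1}^{J-1}\frac{(-1)^{l-1}y_j^l}l,&
\tilde a_\tau&=[\tau=\id]\,t-\sum_j\tilde\epsilon_j\,\tau\lambda_j,\\
v_i&=\gamma_ie^{-\ii\nu_it}-1,&
g_i&=e^{\ii k\nu_it}\sum_{l=0}^{J-1}\binom klv_i^l,&
\tilde z_i&=\overline{g_i}\;\tilde a_{\tau_i}\big/\,\overline{\tilde a_{\tau_i}} .
\end{align*}
All but $\tilde z_i$ are exponential polynomials of bounded order. The functions $\tilde a_\tau$ do not depend on $\nu$. The truncation errors are controlled by
\[
\cE_\nu=\sum_j|2y_j|^{2J}+\sum_i|kv_i|^{2J}.
\]

\begin{lemma}\label{lemRead}
There are positive integer constants $C_1,C_2$, independent of $J$, with the following property. Suppose $t\ge q^{C_1}$ and $\cE_\nu(t)\le t^{-2C_2}$, and let $\alpha=\alpha(t)$. Then:
\begin{enumerate}
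\item $\alpha\ne0$, $H(\alpha)\le t$, and $|\tau\alpha|\le q^{C_1}$ for $\tau\ne\id$;
\item $|\tilde a_\tau|\ge t^{-D}$ for all $\tau$;
\item replacing $(a(\alpha),z(\alpha))$ by $(\tilde a,\tilde z)$ changes each of $z_i$, $\Phi_i$ and $\Psi$ by at most $t^{-C_0-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\epsilon_j=\theta_jt-2\pi n_j\in[-\pi,\pi]$. By \eqref{eqDual},
\[
2\pi\tau\alpha=[\tau=\id]\,t-\sum_j\epsilon_j\,\tau\lambda_j .
\]
Choose $C_1$ so that $2\pi\sum_j|\tau\lambda_j|\le q^{C_1}$ for all $\tau$. This gives (1), and Liouville's inequality gives $|\tau\alpha|\ge t^{-D}$.

The bound on $\cE_\nu$ implies $|y_j|\le1/2$. So $\ii\epsilon_j=\log(1+y_j)$ and $|\tilde\epsilon_j-\epsilon_j|\le|y_j|^J\le t^{-C_2}$. Consequently $|\tilde a_\tau-2\pi\tau\alpha|\le t^{1-C_2}$, which gives (2) if $C_2>D$.

Next, $\gamma_i^k=e^{\ii k\nu_it}(1+v_i)^k$. The segment from $1$ to $1+v_i$ lies in the closed unit disc. So Taylor's theorem gives $|g_i-\gamma_i^k|\le|kv_i|^J\le t^{-C_2}$.

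The quantities in (3) are rational functions of the $\tilde a_\tau$, the $g_i$ and their complex conjugates. Their degrees are bounded, their coefficients have modulus $t^{O(1)}$, and their denominators are products of the $\overline{\tilde a_{\tau_i}}$. They therefore change by at most $t^{O(1)-C_2}$, with a constant independent of $J$ and $C_2$. Taking $C_2$ large gives (3).
\end{proof}

Now fix $J$ with $\rho J>2C_2(g+2)$. At times $t>0$ where no $\tilde a_{\tau_i}$ vanishes, define
\[
G_\nu=\Bigl(\frac{q^{C_1}}t\Bigr)^2+t^{2C_2}\cE_\nu+t^{2C_0+2}\sum_i|\Phi_i(\tilde z)|^2+\varepsilon^{-2}\Bigl(\sum_i|\tilde z_i-1|^2+|\Psi(\tilde a,\tilde z)|^2\Bigr).
\]

\begin{lemma}\label{lemSound}
If $G_\nu(t)<1$ for some $\nu\in\cV$ and $t>0$, then $w\in\cL$.
\end{lemma}

\begin{proof}
The first two terms of $G_\nu$ show that Lemma \ref{lemRead} applies. Put $\alpha=\alpha(t)$ and $z=z(\alpha)$. The remaining terms give
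\[
|\Phi_i(z)|<t^{-C_0},\qquad|z-\mathbf1|_\infty\le2\varepsilon,\qquad|\Psi(a(\alpha),z)|\le2\varepsilon .
\]
By Lemma \ref{lemExact}, every $\Phi_i(z)$ vanishes. From $\Phi_0(z)=0$ we get $\beta=\eta^{-k}\alpha\in\cO$. Lemma \ref{lemDecode} then gives $\beta=\sum x_j\omega_j$, with $x$ integral and proportional to $\Xi(z)$.

By \eqref{eqEps} and \eqref{eqScale}, $|(2\pi x_1/\varpi)^D-1|\le1/2$. This forces $x_1=\pm1$. So $\Phi_{N+1}(z)=0$ says that the integers $x_2/x_1,\dots,x_N/x_1$ solve $P(w,k^2,\cdot)=0$.

Finally, \eqref{eqEta} gives $|\sigma_i\beta|=|\tau_i\alpha|\,|\tau_i\eta|^{-k}\le q^{C_1+2k}$ for $1\le i\le N$. Taking imaginary parts removes $x_0$. Inverting the first matrix in \eqref{eqBlocks}, we find $|x_j|\le q^{O(k)}\le2^{k^{3/2}}$ for $j\ge1$. Proposition \ref{propDioph}(2) now applies.
\end{proof}

\begin{lemma}\label{lemComplete}
If $w\in\cL$, there are $\nu\in\cV$ and $t_*\in2\pi\NN$ with $t_*\ge2^k$ and $G_\nu(t_*)\le1/(8m)$.
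\end{lemma}

\begin{proof}
Take a solution from Proposition \ref{propDioph}(1), and put $\beta_1=\omega_1+\sum_{j\ge2}x_j\omega_j$. Let $R=\lfloor q^{\delta k}\rfloor$. As $w\to\infty$ we have $2^k/R\to0$ and $q=R^{o(1)}$. For an integer $X\in(R,2R]$ set
\[
\alpha=\eta^k(X+\beta_1),\qquad t_*=2\pi\Tr\alpha=2\pi\bigl(X\Tr\eta^k+\Tr(\eta^k\beta_1)\bigr).
\]
By \eqref{eqEta}, the integer $\Tr\eta^k$ lies in $[1,R^g]$. Lemma \ref{lemSteer} lets us choose $\nu$ and $X$ so that $|v_i(t_*)|\le2\pi R^{-\rho}$ for all $i$.

Again by \eqref{eqEta}, we have $R\le t_*\le R^{g+2}$, and $|\tau\alpha|\ll R^{-2}$ for $\tau\ne\id$. Hence
\[
|\theta_jt_*-2\pi\Tr(\theta_j\alpha)|=2\pi\Bigl|\sum_{\tau\ne\id}(\theta_j-\tau\theta_j)\,\tau\alpha\Bigr|\le\frac1R .
\]
The integers $\Tr(\theta_j\alpha)$ are the coordinates of $\alpha$ in the basis $\lambda_j$. So $\alpha(t_*)=\alpha$ and $|y_j(t_*)|\le1/R$. It follows that $\cE_\nu(t_*)\le R^{-\rho J}$. By the choice of $J$, the first two terms of $G_\nu(t_*)$ tend to zero, and Lemma \ref{lemRead} applies.

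Since $2^k/R\to0$, we have $z(\alpha)\to\mathbf1$. By Lemma \ref{lemDecode} and the choice of $\beta_1$, all $\Phi_i(z(\alpha))$ vanish. So the third term of $G_\nu(t_*)$ is $O(t_*^{-2})$. By \eqref{eqScale} with $x_1=1$, the last term tends to the left side of \eqref{eqVarpi}.
\end{proof}

\section{Proofs of Theorems}

We first combine the functions $G_\nu$ into one exponential polynomial. Let $E$ be the real subfield of the Galois closure of the field generated by $F$, $\ii$ and the entries of the tuples in $\cV$. It has bounded degree. Below, a \emph{sum of squares} means a sum of squares of exponential polynomials over $E$.

For a large enough integer constant $C_3$, put $\Pi=\bigl(t^2\prod_i|\tilde a_{\tau_i}|^2\bigr)^{C_3}$. This clears all denominators in $G_\nu$. So $\Pi$ and $M_\nu=\Pi\cdot(1+8mG_\nu)$ are sums of squares, and hence so are
\[
f_+=\prod_{\nu}M_\nu,\qquad f_-=\Pi\sum_\nu\prod_{\nu'\ne\nu}M_{\nu'} .
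\]

\begin{proposition}\label{propGap}
There is a positive integer constant $C_4$ such that, for every $b\in[4,8]$, the function $h_b=1+t^{2C_4}(f_+-bf_-)$ satisfies $h_b(0)=1$ and the following.
\begin{enumerate}
\item If $w\notin\cL$, then $h_b(t)\ge1$ for all $t\ge0$.
\item If $w\in\cL$, then $h_b(t_*)\le-1$ for some $t_*\in2\pi\NN$ with $t_*\ge2^k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Where $\Pi$ vanishes, $f_-=0$ and $f_+\ge0$. Elsewhere,
\[
f_+-bf_-=f_+\Bigl(1-b\sum_\nu\frac1{1+8mG_\nu}\Bigr).
\]
If $w\notin\cL$, Lemma \ref{lemSound} shows that the sum is less than $1/8$. This proves (1). If $w\in\cL$, the sum is at least $1/2$ at the time $t_*$ of Lemma \ref{lemComplete}. At that time, Lemma \ref{lemRead}(2) gives $f_+-bf_-\le-f_+\le-\Pi^m\le-t_*^{-O(1)}$. This proves (2) for large $C_4$.
\end{proof}

The functions $f_\pm$ are polynomials of bounded degree in $t$ and in the boundedly many functions $e^{\pm\ii\theta_jt}$, $e^{\pm\ii\nu_it}$ and $e^{\pm\ii k\nu_it}$. Their orders are therefore bounded independently of $w$. Their coefficients and frequencies arise by a bounded number of field operations from fixed algebraic numbers, from $w$ and $k$, and from the conjugates of $q$ and $\eta$. They have height $q^{O(1)}$. Since $\log q=O(\len(w)^{e_0})$, they can be computed in polynomial time. The numbers $\eta^k$ and $\gamma_i^k$ occur only in the analysis.

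\begin{proof}[Proof of Theorem \ref{thmRational}]
We replace $h_b$ by a function with rational Taylor coefficients. Compute a primitive element $\vartheta$ of $E$ of height $q^{O(1)}$, with minimal polynomial $\mu$. Its conjugates are separated by at least $q^{-O(1)}$. So we can compute rationals $L,\vartheta'$ of height $q^{O(1)}$ such that
\[
b=8-L(\vartheta-\vartheta')^2
\]
lies in $[4,8]$, while $\sigma b<0$ for every real embedding $\sigma\ne\id$ of $E$. Put $h=h_b$. For these embeddings $\sigma f_\pm$ are sums of squares of real functions. Hence $\sigma h\ge1$ on $\RR$, whether or not $w\in\cL$.

Let $y(t)=t^{C_5}\sin t$ for a large integer constant $C_5$. For each embedding $\sigma:E\to\CC$, let $\chi_\sigma=\mu(y)/(y-\sigma\vartheta)$, which is a polynomial in $y$. For a positive integer $M$, define
\[
f=\sum_{\sigma:E\to\CC}\chi_\sigma^2\cdot\sigma h+Me^{Mt}\mu(y)^2 .
\]
The sum is a trace, so $f$ has rational Taylor coefficients. Its order is bounded.

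If $\sigma$ is not real, then $|\chi_\sigma|\le|\mu(y)|/|\im\sigma\vartheta|\le q^{O(1)}|\mu(y)|$. Also $|\sigma h(t)|\le q^{O(1)}\exp(q^{O(1)}t)$ for $t\ge0$. We may therefore take $M$ to be a fixed power of $k$ so large that
\begin{equation}\label{eqLower}
f\ge\sum_{\sigma\text{ real}}\chi_\sigma^2\cdot\sigma h+\mu(y)^2\qquad(t\ge0).
\end{equation}
If $\mu(y(t))=0$, then $y(t)=\sigma\vartheta$ for a real $\sigma$, and $\chi_\sigma(t)\ne0$. So \eqref{eqLower} gives $f(t)>0$ whenever $t\geq0$ and $h(t)>0$. In particular $f(0)>0$, and if $w\notin\cL$ then $f$ has no nonnegative zero.

Suppose $w\in\cL$, and take $t_*$ from Proposition \ref{propGap}. Within distance $t_*^{1-C_5}$ of $t_*$, the function $y$ takes every value in $[-t_*/2,t_*/2]$. Since $t_*\ge2^k$, it takes the value $\vartheta$ at some such time $t$. Near $t_*$ we have $|h'|\le t_*^{O(1)}$, with a constant independent of $C_5$. So $h(t)<0$ if $C_5$ is large. At this time every term of $f$ vanishes except the one with $\sigma=\id$, and $f(t)=\mu'(\vartheta)^2h(t)<0$. Hence $f$ has a positive zero.

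The reduction outputs the companion instance of $f$, padded with zero coordinates to a fixed dimension $d$. The finitely many small $w$ are handled by a table.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmConic}]
Let $C_6$ be an integer constant exceeding every power of $t$ that occurs in $h_4$, and put
\[
f(t)=h_4(t)+t^{C_6}(1-\cos t).
\]
The added term is nonnegative for $t\ge0$ and vanishes on $2\pi\NN$. All characteristic roots of $f$ have real part zero. By Proposition \ref{propGap}, the companion instance of $f$ is gapped, and its orbit meets the target exactly when $w\in\cL$. It is $d$-bounded for a constant $d$, and computable in polynomial time.

Differentiating $f$ shows that the orbit equals $t^{C_6}(v(t)+O(1/t))$, where
\[
v(t)=(1-\cos t,\ \sin t,\ \cos t,\ -\sin t,\ \dots).
\]
The coefficient vectors of $1$, $\cos t$ and $\sin t$ are linearly independent. So $\dim W=3$, and the $\omega$-limit set $\{\PP v(t):t\in\RR\}$ is a conic in $\PP W$. It meets $\PP U$ only at the point where $\cos t=1$.

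For the finitely many small $w$, use $1-t+t^2(1-\cos t)$ if $w\in\cL$ and $1+t^2(1-\cos t)$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmLow}]
Expand $f(t)=\sum c_{\lambda,j}t^je^{\lambda t}$. Since $d$ is fixed, the numbers $\lambda$ and $c_{\lambda,j}$ have bounded degree and height $2^{O(n)}$. By Liouville's inequality, every nonzero coefficient, frequency, and difference of real parts of eigenvalues has modulus between $2^{-O(n)}$ and $2^{O(n)}$.

In \eqref{eqAttractor}, the nonzero $v_\omega$ are eigenvectors for the distinct eigenvalues $\kappa+\ii\omega$. So the set of their frequencies has $\dim W$ elements, and it is symmetric about zero. Since $W\not\subseteq U$, the function $c^\top v$ is not identically zero. It is therefore a constant $\pm a$ if $\dim W=1$, and a sinusoid $a\cos(\omega t+\phi)$ if $\dim W=2$, where $a,\omega\ge2^{-O(n)}$. The same bounds give a time $T$ with $1\le T\le2^{O(n)}$ such that
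\[
|e^{-\kappa t}t^{-p}f(t)-c^\top v(t)|\le a/2\qquad(t\ge T).
\]
If $\dim W=1$, then $f$ has no zero after $T$. If $\dim W=2$, then $f$ takes both signs in $[T,T+2\pi/\omega]$. This proves the first assertion.

Now let the instance be gapped, so that $\kappa=0$, and suppose the orbit meets $U$. If $c^\top v$ is a positive constant, then $f\le-1$ at some time before $T$. Otherwise $f\le-a/2$ at some time at most $2^{O(n)}$. Up to such times $|f'|\le2^{O(n)}$. So there is a nonnegative dyadic rational with $O(n)$ bits at which $f\le-2^{-O(n)}$. It serves as a certificate, since $f(0)=1$ and $f$ can be evaluated there to $O(n)$ bits in polynomial time.
\end{proof}

\section{Concluding remarks}

The attractor of a flow settles reachability at late times when it avoids the target or crosses it. Theorem \ref{thmConic} shows that one point of tangency is enough for the manner of approach to encode nondeterministic exponential time. Theorem \ref{thmRational} shows that no algorithm, geometric or otherwise, runs in polynomial time in every fixed dimension.

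The hypothesis $W\not\subseteq U$ cannot be removed from Theorem \ref{thmLow}. Adjoin to an instance from Theorem \ref{thmConic} a nilpotent Jordan block of size $C_6+2$ with a cyclic initial vector, and extend $c$ by zeros. The function $f$ is unchanged, but $W$ becomes a line inside $U$. So for flows with algebraic entries, the case $W\subseteq U$ raised at the end of \cite{Eve} is $\NEXP$-hard in bounded dimension, even when the projective orbit converges to a point.

Several questions remain. We do not know the least dimension in which the problem is $\NEXP$-hard, and our results leave its decidability open. Nor do we know whether Theorem \ref{thmConic} holds with rational entries, since the passage to $\QQ$ in Theorem \ref{thmRational} enlarges $W$. Finally, the proof relies on frequencies that span a number field. In discrete time the frequencies are arguments of algebraic numbers, and we obtain no lower bound for that setting.

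\end{document}
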